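# THE PRICE OF CERTIFIABLE COUPLINGS: A LOG-LOG LAW FOR SAMPLERS WITH A PUBLIC KEY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared-seed sampler is *stable* if nearby inputs usually produce the same output. It is *certifiable* if few queries verify the joint law of its outputs. The Gumbel sampler is stable, but at typical input pairs no fixed finite query pool certifies it at the inverse-accuracy rate. We determine how far the two properties can be combined. We optimize over all samplers on $n$ labels that may use a public random key and have exact marginals for every key. Disagreement and certification cost are averaged over the key, for inputs fixed in advance. For $s$ between an absolute constant and $n$, the least ratio of disagreement probability to total-variation distance that permits inverse-accuracy certificates on pools of size $s$ is
$$\Theta\Big(1+\log\frac{\log n}{\log s}\Big).$$
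Bounded pools therefore cost a factor $\Theta(\log\log n)$. At constant confidence, the same law governs certification to accuracy $\rho$ with $s/\rho$ adaptive calls under marginal error $\rho/s$. It also governs certification with $s\sqrt n/\rho^2$ calls and no marginal promise. The lower bounds cover samplers without a key as well. The construction uses the key and exact real weights, and its inverse-accuracy certificates use key-dependent audit inputs. A matching worst-case construction without a key remains open.

## 1 INTRODUCTION

Randomness is shared across inputs so that a small change of input rarely changes the output. Call a sampler $K$-stable if its outputs at $p$ and $q$ differ with probability at most $K\,\mathrm{TV}(p,q)$. The Gumbel sampler is $2$-stable on every alphabet (Moulton & Jiang, 2018; Daliri et al., 2025). Stability is a property of a joint law, so a user who relies on it must check more than the output distribution at each input.

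Anonymous (2026) introduced a query model for this check and showed that the Gumbel coupling is awkward to verify. For a generic pair on four or more labels, every fixed finite pool of inputs needs order $\rho^{-2}$ seeds to certify accuracy $\rho$, even when exact marginals are promised. Unrestricted queries lower this only to $\rho^{-4/3}$. The inverse-CDF sampler lies at the other extreme. Its pair laws have at most $2n-1$ cells and are easy to certify, but its stability factor is $n-1$.

We ask whether this conflict is peculiar to two familiar samplers. If the sampler may be designed for verification, how much stability must be given up? We answer this up to absolute constants for samplers with a public random key, with guarantees averaged over the key as in hashing. For a cost budget $2\le s\le n$, put
$$\Lambda(n,s)=1+\log\frac{\log n}{\log s}.\tag{1}$$

- **An obstruction for every sampler.** Certification cost $s$ at all pairs forces $K=\Omega(\Lambda)$, with or without a key. This holds for three costs, corresponding to exact marginals, approximate marginals, and no promise. In particular, bounded stability makes all three costs grow polynomially in $n$.
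- **A matching keyed sampler.** One $O(\Lambda)$-stable sampler has all three costs $O(s)$ in expectation over its key. At stability $O(\log\log n)$, it certifies the joint law of any $m$ fixed targets from an expected $O(m)$ inputs and $\lceil\rho^{-1}\log(1/\delta)\rceil$ seeds, under the exact-marginal promise and with failure probability $\delta$. The constants depend on neither the alphabet nor the targets.
- **The structure behind both bounds.** Exact keyed couplings whose pair laws have $O(n)$ cells in expectation exist at stability $O(\log\log n)$ and at no smaller order.

**Relation to existing work.** The certification model is that of Anonymous (2026), who treat the Gumbel reference on a fixed alphabet. We reuse their orthogonal-tilt obstruction and their idea of a check that never fails under the reference. Their oracle is related to the huge-object model (Goldreich & Ron, 2022). Work on correlated sampling determines the best disagreement probability when the joint laws are otherwise unrestricted (Kleinberg & Tardos, 2002; Bavarian et al., 2020).

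The closest structural results concern memoryless assignment of $n$ indivisible slots. Berger et al. (2022) obtain expected switching cost $O(\log n)$, and Kuszmaul (2023) proves a nearly logarithmic lower bound. Our mass is divisible, and linearly many pieces reduce the optimum to $\log\log n$. From Berger et al. we take the plan of composing partial assignments whose leftovers do not expand distances. Kuszmaul's theorem suggested charging changes to separate scales. Fragmentation also yields a double logarithm in online memory allocation (Bender et al., 2026), where the objective is space rather than movement.

We also use the queue recursion of Lindley (1952), the monotonicity argument of Crandall & Tartar (1980), and random-sign alternatives in the style of Paninski (2008). What is new is the trade-off (1), the weighted-distance argument for its lower bound, and the sampler that attains it.

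## 2 MODEL AND THE DESIGN OBJECTIVE

Let $n\ge4$. A sampler is a jointly measurable family $X_w=F(w,U)\in[n]$, indexed by $w\in\Delta_{n-1}$ and driven by one hidden seed $U$. It is *$\tau$-accurate* if $\mathrm{TV}(\mathcal L(X_w),w)\le\tau$ for all $w$, and *exact* if $\tau=0$.

Fix an exact reference sampler $R$ and a tuple of target inputs. Let $g$ be the joint law of $R$ at the targets, and let $d(F)$ be the TV distance from $g$ to the corresponding law of $F$. A verifier opens independent seeds and queries each at inputs of its choice. It may adapt, randomize, and revisit seeds. Its report $\widehat B$ is a *certificate at accuracy $\rho$* for a class of samplers if
$$\Pr_F\{d(F)\le\widehat B\}\ge1-\delta\quad\text{for all }F\text{ in the class},\qquad \Pr_R\{\widehat B\le\rho\}\ge1-\delta.\tag{2}$$
The first condition is *honesty* and the second is *completeness*. Call counts are caps that hold for every sequence of responses.

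For a target pair $p,q$ and $\delta=1/4$, we define three costs.

- The *pool size* $\mathsf S$ is the least size of a fixed input set containing $p,q$ on which certificates for the exact class use $O(1/\rho)$ calls as $\rho\downarrow0$. The implied constant is arbitrary. If there is no such finite set, $\mathsf S=\infty$.
- The *robust cost* $\mathsf L$ is the infimum of $L\ge1$ such that, for every $\rho\in(0,1]$, the $(\rho/L)$-accurate class has a certificate with at most $L/\rho$ calls.
- The *promise-free cost* $\mathsf T$ is the infimum of $T\ge1$ such that, for every $\rho\in(0,1]$, the class of all samplers has a certificate with at most $T\sqrt n/\rho^2$ calls.

The last two costs allow arbitrary adaptive queries. The normalization $\sqrt n/\rho^2$ is the order needed to test one uniform marginal (Paninski, 2008; Valiant & Valiant, 2017).

A *keyed reference* is a measurable family of samplers $R^\kappa$ indexed by a random key $\kappa$. The key is drawn once, is shared by all seeds, and is known to the verifier. Every $R^\kappa$ must be exact, and (2) is required separately for each key. The reference is *$K$-stable* if
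$$\mathbb E_\kappa\Pr_U\{R^\kappa_p\ne R^\kappa_q\}\le K\,\mathrm{TV}(p,q)\qquad\text{for all fixed }p,q.\tag{3}$$
Exactness implies $K\ge1$. An ordinary sampler is the case of a constant key.

The symbols $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the $\ell^1$ norm. We bound the costs by measurable functions of the key, so their expectations may be read as inner or outer expectations.

## 3 THE OPTIMAL TRADE-OFF

**Theorem 3.1 (Stability against certification cost).** *Let $n\ge4$ and $2\le s\le n$.*

*(a) There is a $C\Lambda(n,s)$-stable keyed reference such that, for every fixed pair $p,q\in\Delta_{n-1}$,*
$$\max\{\mathbb E_\kappa\mathsf S,\ \mathbb E_\kappa\mathsf L,\ \mathbb E_\kappa\mathsf T\}\le Cs.$$

*(b) Fix one of the three costs. Suppose a $K$-stable keyed reference has expected cost at most $s$ at every pair with coordinates in $[\frac1{2n},\frac3{2n}]$. Then $K\ge c\Lambda(n,s)$.*

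*Consequently, for an absolute $s_0$ and all $s_0\le s\le n$, the optimal stability factor at expected cost $s$ is $\Theta(\Lambda(n,s))$, for each of the three costs.*

The last assertion follows by applying (a) with $s/C$. Indeed, $\Lambda(n,s/C)\le\Lambda(n,s)+\log2$ once $s\ge C^2$.

Large constant budgets and polylogarithmic budgets both give $K=\Theta(\log\log n)$. For a sufficiently large constant $K$, the optimal cost is $n^{\exp(-\Theta(K))}$ as $n\to\infty$. Part (b) uses only targets within a constant factor of uniform, so the obstruction does not come from rare labels.

## 4 STABLE COUPLINGS HAVE MANY SMALL CELLS

### 4.1 The structural bound

**Theorem 4.1 (Small cells).** *Let $\theta\le1/4$ be a power of $1/2$, and put $\epsilon_j=\theta^{4^j}$. Let $J\ge1$ be an integer with $\epsilon_J\ge n^{-1/5}$. Suppose a keyed reference is $K$-stable with $K\le J/300$. Then there are $0\le j<J$ and a fixed pair $p,q$ with coordinates in $[\frac1{2n},\frac3{2n}]$ whose joint law $g^\kappa$ satisfies*
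$$\mathbb E_\kappa\sum_{z\in[n]^2}g^\kappa(z)\,\mathbf 1\{g^\kappa(z)\le\epsilon_j^5/n\}\ \ge\ \frac{\epsilon_j}{600}.\tag{4}$$

Small cells obstruct certification however the reference behaves at other inputs.

**Lemma 4.2 (Small cells are expensive).** *Let $n\ge16$ and $1/n\le\gamma\le1$. Suppose the pair law of an exact reference puts mass $v$ on cells of probability at most $\gamma/n$. Then*
$$\mathsf S\ge\frac v\gamma,\qquad \mathsf L\ge\frac1{32}\sqrt{\frac v\gamma},\qquad \mathsf T\ge\frac{v^{3/2}}{256\sqrt\gamma}.\tag{5}$$

### 4.2 The origin of the double logarithm

We outline the argument here. Appendices A and B contain the proofs.

Move mass from donor labels to recipient labels in a random order, and view the resulting path of inputs at nested resolutions. The pair law across a block of steps is a flow from its donors to its recipients. If a seed changes label only once inside a block, that change already appears in the pair law of the whole block.

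Without small cells, the pair law of a block of relative length $\epsilon$ is a graph of degree $\epsilon^{-O(1)}$. The donors and recipients of a much shorter sub-block are sparse independent sets, so they tend to be far apart in this graph. The sub-block must either use long paths or create changes that are invisible at the coarser resolution. Giving each edge a length proportional to the logarithm of its degree bound accounts for both options at once.

Each passage from $\epsilon$ to $\epsilon^4$ then costs a constant amount of stability. There are order $\Lambda(n,s)$ such passages between $1/s$ and $n^{-1/5}$ when $\Lambda$ is large.

## 5 A SPARSE STABLE SAMPLER AND ITS CERTIFICATES

### 5.1 Sparse layouts

A *layout* of $w$ partitions $[0,1)$ into finitely many labeled intervals, called *pieces*, with total length $w_i$ for label $i$. Reading the label at a uniform point gives an exact sampler.

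**Theorem 5.1 (Sparse stable layouts).** *For $2\le s\le n$, there is a keyed family of layouts that is $C\Lambda(n,s)$-stable and has at most $Csn$ pieces in expectation at each fixed $w\in\Delta_{n-1}$.*

The construction works in rounds. A round hashes the unplaced mass into bins, fills a prescribed interval exactly, and leaves a residual with much smaller support. A bin with about $r$ items can be filled with constant stability and $\mathrm{poly}(r)$ pieces. As the support shrinks, larger bins become affordable, and larger bins shrink the support faster. This feedback ends the process in $O(\Lambda)$ rounds. The residual map does not expand $\ell^1$ distances, so the stability costs of the rounds add. Appendix C gives the proof.

### 5.2 Certificates from audit inputs

Add an independent uniform $\xi\in(0,1)$ to the key. Call $w$ an *audit input* if $w_1=\xi(w_1+w_2)>0$. Define $R^\kappa$ by inverse-CDF sampling at audit inputs and by Theorem 5.1 elsewhere, using the same uniform seed in both cases. A fixed input is almost surely not an audit input, so the guarantees of Theorem 5.1 persist.

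**Theorem 5.2 (Fixed-pool certificates).** *Fix $m$ targets. For every key there are an integer $A$, with $\mathbb E_\kappa A\le Cms$, and a pool consisting of the targets and at most $A$ audit inputs, with the following property. For every $\tau\ge0$, $\rho\in(0,1]$ and $\delta\in(0,1/4]$, querying the pool on $\lceil\rho^{-1}\log(1/\delta)\rceil$ seeds gives a report that is honest over all $\tau$-accurate samplers. Under $R^\kappa$, the report is always at most $\rho+A\tau$.*

With an exact promise and no restriction on the pool, the trade-off disappears.

**Corollary 5.3 (Exact marginals and adaptive queries).** *There is a $C$-stable keyed reference for which every fixed pair has an adaptive certificate over the exact class whose call cap has expectation at most $C\rho^{-1}\log(1/\delta)$ over the key. This holds for all $n\ge4$, $\rho\in(0,1]$ and $\delta\in(0,1/4]$.*

Thus bounded stability in the sense of (3) does not force the Gumbel exponent $4/3$. Appendix D proves both statements and Theorem 3.1(a).

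## 6 DISCUSSION

The three costs arise from different promises but obey one law, because each is controlled by how finely a pair law divides its mass. A sampler with bounded stability must divide it finely at some pair. A factor $\log\log n$ in stability is enough to avoid this, in expectation over the key.

The upper bounds concern inputs chosen independently of the key. For a fixed key, the construction is discontinuous in the input. Given any distribution of target pairs, Markov's inequality supplies one key that meets the averaged disagreement and cost bounds within a constant factor. We do not know whether a single unkeyed sampler attains (1) at all pairs simultaneously. Theorem 3.1(b) shows that it cannot do better.

The audit inputs act as a reserved mode of the sampler and require exact real weights. The promise-free bound does not use them. Our constants are very large, and we make no claim of practical efficiency.

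**Reproducibility statement.** The appendices contain all proofs. No claim depends on a computation.

## A THE MULTISCALE LOWER BOUND

This appendix proves Theorem 4.1.

### A.1 A random path and its switches

Let $M$ be the power of two in $(n/4,n/2]$. Fix disjoint sets of $M$ donor labels and $M$ recipient labels. Let $\alpha$ and $\beta$ be uniform orderings of these sets, independent of each other and of the key. Starting from the uniform input $w^0$, put
$$w^t=w^{t-1}+\frac{e_{\beta_t}-e_{\alpha_t}}{2n}\quad(1\le t\le M),\qquad Z_t=R^\kappa_{w^t}(U).$$
Every coordinate stays in $[\frac1{2n},\frac3{2n}]$.

For $0\le j\le J$, divide $(0,M]$ into *level-$j$ blocks* of length $\epsilon_jM$. The hypotheses imply $n\ge4^{20}$, so these lengths are powers of two exceeding one, and the partitions are nested. For a block $I=(t,t']$, let $g_I$ be the law of $(Z_t,Z_{t'})$ given $\kappa,\alpha,\beta$.

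A *switch* is a pair $(I,U)$ with $Z_t\ne Z_{t'}$. Its *edge* is $(Z_t,Z_{t'})$. The *weight* of a family of level-$j$ switches is
$$\mathbb E_{\kappa,\alpha,\beta}\sum_I\Pr_U\{(I,U)\text{ belongs to the family}\}.$$
Let $f_j$ be the weight of all level-$j$ switches. The endpoints of $I$ are at TV distance $|I|/(2n)$, so (3) gives $f_j\le K/4$.

A level-$j$ switch is *light* if its edge has $g_I$-probability at most $\epsilon_j^5/n$. Let $b_j$ be the weight of these switches.

Suppose a switch is the only switch of its seed among the children of its parent block. Then the parent block has a switch for that seed, with the same edge. If that parent switch is not light, call the child switch *inherited*. Call every other switch *new*, including all switches at level zero. Let $a_j$ be the weight of the new level-$j$ switches.

Fix a parent block and a seed. Let $k$ count the child switches, and let $\iota\in\{0,1\}$ indicate a parent switch. Always $k\ge\iota$, and $k\le2(k-\iota)$ when $k\ge2$. When $k=1$, the child is new only if its parent is light. Hence $a_j\le2(f_j-f_{j-1})+b_{j-1}$ for $j\ge1$. Since $a_0=f_0$,
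$$\sum_{j=0}^Ja_j\le\frac K2+\sum_{j=0}^{J-1}b_j.\tag{6}$$

### A.2 A weighted distance

**Lemma A.1.** *For $1\le\ell\le J$,*
$$\frac1{16}\le14\sum_{j=0}^{\ell}4^{j-\ell}a_j.\tag{7}$$

*Proof.* Fix a level-$\ell$ block $I=(t,t']$ with ancestors $I_0,\dots,I_{\ell-1}$. Build a directed multigraph on $[n]$. For each $j<\ell$ and each cell with $g_{I_j}(i,i')>\epsilon_j^5/n$, include an arc $i\to i'$ of length $7\log(1/\epsilon_j)$.

A row of $g_{I_j}$ has mass at most $3/(2n)$, so it contributes at most $\frac32\epsilon_j^{-5}$ arcs. The sum of $e^{-\text{length}}$ over the arcs leaving a vertex is therefore at most $\frac32\sum_j\epsilon_j^2\le\frac12$. The same sum over all walks from a vertex, including the empty walk, is at most $2$. Put $h=\frac12\log(1/\epsilon_\ell)$. Then at most $2e^h=2\epsilon_\ell^{-1/2}$ vertices lie within directed distance $h$ of any given vertex.

Condition on the key and on the unordered donor and recipient sets of every level-$(\ell-1)$ block. This determines the graph. The donors and recipients of $I$ are now independent uniform subsets of those of its parent, with density $\epsilon_\ell/\epsilon_{\ell-1}$. Given also the donors of $I$, each donor is within distance $h$ of some recipient of $I$ with probability at most
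$$2\epsilon_\ell^{-1/2}\cdot\frac{\epsilon_\ell}{\epsilon_{\ell-1}}=2\epsilon_{\ell-1}\le\frac12.$$

Define $\varphi_I(i)=\min\{1,\operatorname{dist}(i,\text{recipients of }I)/h\}$. It vanishes on the recipients of $I$. Exactness for the given key yields
$$\mathbb E_U[\varphi_I(Z_t)-\varphi_I(Z_{t'})]=\frac1{2n}\sum_{i\text{ donor of }I}\varphi_I(i).$$
Averaging and summing over the level-$\ell$ blocks gives
$$\mathbb E\sum_I[\varphi_I(Z_t)-\varphi_I(Z_{t'})]\ge\frac M{4n}\ge\frac1{16}.\tag{8}$$

Only switches contribute to (8). Trace a switch upward through inherited steps until a new switch is reached, say at level $j\le\ell$. If $j<\ell$, the switch at level $j$ is not light, so the common edge is an arc of length $7\log(1/\epsilon_j)$. The triangle inequality gives
$$\varphi_I(Z_t)-\varphi_I(Z_{t'})\le\frac{7\log(1/\epsilon_j)}h=14\cdot4^{j-\ell}.$$
If $j=\ell$, the same bound holds because $0\le\varphi_I\le1$. Every switch has at most one inherited child, so each new switch is reached from at most one level-$\ell$ switch. This proves (7). □

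### A.3 Completion of the proof

Summing (7) over $\ell$ gives $J/16\le\frac{56}3\sum_ja_j$, so $\sum_ja_j\ge J/300$. By (6) and $K\le J/300$, we have $\sum_{j<J}b_j\ge J/600$. Thus $b_j\ge1/600$ for some $j<J$.

There are $1/\epsilon_j$ blocks at that level. Hence some block and some fixed $\alpha,\beta$ have light mass at least $\epsilon_j/600$ in expectation over the key. The endpoints of that block satisfy (4). □

## B FROM SMALL CELLS TO CERTIFICATION LOWER BOUNDS

Sections B.1 and B.2 prove Lemma 4.2. Let $\mathcal D$ be the set of cells $z$ with $0<g_z\le\gamma/n$. Then $|\mathcal D|\ge vn/\gamma$.

### B.1 Fixed pools

A pool with fewer than $v/\gamma$ inputs has fewer than $|\mathcal D|$ indicators $\mathbf 1\{R_w=i\}$. Their span contains the constants. The indicators of the cells in $\mathcal D$ are linearly independent in $L^2$ of the seed law. One of them therefore has a nonzero component $H$ orthogonal to this span. The function $H$ is bounded and has mean zero.

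We apply the tilt of Anonymous (2026, Theorem A.1). Give the seed density $1+tH$, keep the reference responses on the pool, and use an independent inverse-CDF draw elsewhere. For small $t$ this is an exact sampler, and the chosen cell changes by $t\,\mathbb EH^2$.

Take $t=2\rho/\mathbb EH^2$. The target error exceeds $\rho$, while one seed has KL divergence $O(\rho^2)$ from the reference. By (2) and Pinsker's inequality, a certificate on this pool needs $\Omega(\rho^{-2})$ seeds. Hence $\mathsf S\ge v/\gamma$.

### B.2 Arbitrary adaptive queries

If $v<\gamma$, the other two bounds in (5) follow from $\mathsf L,\mathsf T\ge1$. Assume $v\ge\gamma$, and put
$$\rho=v/8,\qquad \tau=2\sqrt{\gamma v},\qquad Q=\gamma v/n\ \ge\ \sum_{z\in\mathcal D}g_z^2.$$
We show that the $\tau$-accurate class has no certificate at accuracy $\rho$ with $N\le1/(4\sqrt Q)$ calls.

This proves both bounds. If $L<\frac1{32}\sqrt{v/\gamma}$, then $\rho/L\ge\tau$ and $L/\rho\le1/(4\sqrt Q)$. If $T<v^{3/2}/(256\sqrt\gamma)$, then $T\sqrt n/\rho^2\le1/(4\sqrt Q)$.

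**The alternatives.** Draw independent uniform signs $(\sigma_z)_{z\in\mathcal D}$, and let $\bar\sigma=v^{-1}\sum_zg_z\sigma_z$. Put $H_\sigma=(\sigma_z-\bar\sigma)/2$ on seeds whose reference target cell is $z\in\mathcal D$, and $H_\sigma=0$ on other seeds. Then $|H_\sigma|\le1$, $\mathbb EH_\sigma=0$ and $\mathbb EH_\sigma^2\le v/4$.

Tilting the seed law by $1+H_\sigma$ moves the target law by $v(1-\bar\sigma^2)/4$ in TV. Since $\mathbb E\bar\sigma^2\le Q/v^2\le1/n$, this exceeds $\rho$ except with probability $4/n$.

Call an input $w$ *exposed* by $\sigma$ if its tilted marginal is more than $\tau$ from $w$. For a fixed $w$ and $A\subseteq[n]$, let $\lambda_z=\Pr(R_w\in A\mid z)$ and $\bar\lambda=v^{-1}\sum_zg_z\lambda_z$. Then
$$\mathbb E[H_\sigma\mathbf 1\{R_w\in A\}]=\tfrac12\sum_{z\in\mathcal D}\sigma_zg_z(\lambda_z-\bar\lambda).$$
By Hoeffding's inequality, this exceeds $\tau$ with probability at most $e^{-2\tau^2/Q}=e^{-8n}$. A union bound over $A$ shows that each fixed input is exposed with probability at most $e^{-7n}$.

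Let $F_\sigma$ use the tilted seed law. It gives the reference response at unexposed inputs and an independent inverse-CDF response at exposed inputs. It is jointly measurable and $\tau$-accurate. Its target error exceeds $\rho$ except with probability $4/n+2e^{-7n}$ over $\sigma$. Honesty would therefore imply
$$\mathbb E_\sigma\Pr_{F_\sigma}\{\widehat B\le\rho\}\le\tfrac14+\tfrac4n+2e^{-7n}<0.6.\tag{9}$$

**Indistinguishability.** The verifier opens at most $N$ seeds. Run it with the reference response map in two experiments, each of which first draws $\sigma$. Under $P_0$, the $N$ seeds have the reference law. Under $P_1$, they have the tilted law.

For an independent copy $\sigma'$,
$$\mathbb E_U[H_\sigma H_{\sigma'}]=\tfrac14\sum_z\sigma_zg_z(\sigma'_z-\bar\sigma').$$
Given $\sigma'$, this is a sum of independent signs with coefficients at most $g_z/2$ in absolute value. The $\chi^2$ divergence between the two laws of the seeds, with $\sigma$ averaged out, thus satisfies
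$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\big(1+\mathbb E_U[H_\sigma H_{\sigma'}]\big)^N\le e^{N^2Q/8}\le e^{1/128}.$$
Their TV distance is below $0.05$. Completeness gives $P_1\{\widehat B\le\rho\}\ge0.7$.

Let $\mathcal E$ be the event that an exposed input is queried. Under $P_0$ the queries are independent of $\sigma$, so $P_0(\mathcal E)\le Ne^{-7n}$. There are $n^2$ cells, so $v\le n\gamma$ and $Nv\le n/4$. Also $N\le n^{3/2}$, because $v\ge\gamma\ge1/n$. Cauchy–Schwarz on the joint space of signs, seeds and coins gives
$$P_1(\mathcal E)\le\sqrt{(1+v/4)^N\,Ne^{-7n}}\le e^{-3n}.$$
Outside $\mathcal E$, the execution under $P_1$ coincides with an execution on $F_\sigma$. The left side of (9) is therefore at least $0.7-e^{-3n}$, a contradiction. This proves Lemma 4.2. □

### B.3 Proof of Theorem 3.1(b)

Let $\theta$ be the largest power of $1/2$ not exceeding $2^{-22}/s$. Then $\log(1/\theta)\le24\log s$. Let $J$ be the largest integer with $4^J\log(1/\theta)\le\frac15\log n$, so that
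$$J>\log_4\frac{\log n}{120\log s}-1.\tag{10}$$

Suppose $J\ge1$ and $K\le J/300$. Take the pair from Theorem 4.1, and write $\epsilon=\epsilon_j$. Apply Lemma 4.2 to each key with $\gamma=\epsilon^5\ge1/n$. We have $\mathbb Ev\ge\epsilon/600$, $\sqrt v\ge v$, and $\mathbb Ev^{3/2}\ge(\mathbb Ev)^{3/2}$. Hence
$$\mathbb E\mathsf S\ge\frac{\epsilon^{-4}}{600},\qquad\mathbb E\mathsf L\ge\frac{\epsilon^{-3/2}}{19200},\qquad\mathbb E\mathsf T\ge\frac{\epsilon^{-1}}{256\cdot600^{3/2}}.$$
All three exceed $2^{-22}/\theta\ge s$, contrary to the hypothesis. Thus $K\ge\max\{1,J/300\}$, and (10) gives $K\ge c\Lambda(n,s)$. □

## C CONSTRUCTION OF SPARSE STABLE LAYOUTS

A *region* is a finite union of bounded half-open intervals, and $|V|$ denotes its length. A layout of a finitely supported $x\ge0$ on a region with $|V|=\|x\|$ gives each index $i$ a subregion of length $x_i$. The *distance* between layouts on $V$ and $V'$ is $|V\triangle V'|$ plus the length of the part of $V\cap V'$ where their labels differ.

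Let $A\subseteq T$ and $A'\subseteq T'$ be the leftmost parts of lengths $a$ and $a'$. Then
$$|A\triangle A'|\le|a-a'|+2|T\triangle T'|.\tag{11}$$
To see this, cut $T'$ at the point that defines $A$. The resulting set is within $|T\triangle T'|$ of $A$ and is nested with $A'$.

The *sequential layout* places the indices from left to right in a fixed order. Suppose the supports of $x$ and $x'$ have a union of size $\omega$. Applying (11) to the $\omega$ prefixes bounds the distance between their sequential layouts on $T,T'$ by
$$3\omega\big(\|x-x'\|+|T\triangle T'|\big).\tag{12}$$

A *race* is the map $G_\pi=\arg\min_{i:\pi_i>0}E_i/\pi_i$, with independent unit exponentials $E_i$ and fixed tie breaking. For probability vectors, $G_\pi\sim\pi$ and $\Pr(G_\pi\ne G_{\pi'})\le\|\pi-\pi'\|$ (Daliri et al., 2025).

### C.1 Constant stability with polynomially many pieces

**Lemma C.1.** *Fix an integer $b\ge2$ and a countable index set. There is a keyed rule that lays out every finitely supported $x\ge0$ on every union $V$ of at most two intervals with $|V|=\|x\|$. It uses at most $Cb^8+|\operatorname{supp}x|$ pieces. For fixed $(x,V)$ and $(x',V')$, with $\omega=|\operatorname{supp}x\cup\operatorname{supp}x'|$, the expected distance is at most*
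$$C(1+\omega^2/b)\,\Delta,\qquad\Delta=\|x-x'\|+|V\triangle V'|.$$

*Proof.* We first treat the index set $[b]$ and prove the bound $C\Delta$.

**The key.** Put $\eta=1/(6b^2)$ and $N=C_0b^6$ for a large integer $C_0$. Draw independent races $G^1,\dots,G^N$, conditioned on the event
$$\tfrac1N\,\#\{t:G^t_\pi=i\}\ge\pi_i-\eta\qquad\text{for all }\pi\in\Delta_{b-1},\ i\in[b].\tag{13}$$

This event has probability at least $1/2$. For $\pi_i>0$, a strict win by $i$ is an orthant event for the vector $(E_l/E_i)_{l\ne i}$. Such orthants cut out at most $(N+1)^b$ subsets of $N$ points. The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $\eta$ by $8e^{-N\eta^2/32}$ times this number (Devroye et al., 1996, Theorem 12.5). So (13) fails with probability at most $8b(N+1)^be^{-N\eta^2/32}\le1/2$.

The key also contains an independent race $G^0$ and an independent uniform $\zeta\in[0,1)$.

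**The layout.** Let $\mu=|V|>0$ and $\bar x=x/\mu$. Choose a *hub* $h$ by running $G^0$ on the weights $(\bar x_i-\frac1{2b})_+$, whose sum is at least $1/2$. Define
$$\pi_i=\bar x_i+3\eta\quad(i\ne h),\qquad\pi_h=\bar x_h-3\eta(b-1)\ge0.$$
Let $\Pi=2^{\lfloor\log_2(\eta\mu)-\zeta\rfloor}\in(\eta\mu/4,\eta\mu]$. Color the real line with period $\Pi$, giving the $t$-th of $N$ equal slots in each period the color $G^t_\pi$. Let $T_i$ be the part of $V$ with color $i$. For $i\ne h$, (13) gives
$$|T_i|\ge(\mu-2\Pi)(\pi_i-\eta)\ge\mu(\pi_i-3\eta)=x_i.$$
Each $i\ne h$ takes the leftmost part of $T_i$ of length $x_i$. The hub takes the rest of $V$, which has length $x_h$. The number of pieces is $O(N/\eta+b)=O(b^8)$.

**Stability.** Assume $\mu\le\mu'=|V'|$. If $\mu=0$, the distance is at most $\Delta$. Otherwise $\|\bar x-\bar x'\|\le2\Delta/\mu$. The hubs differ with probability at most $8\Delta/\mu$. The periods differ with probability at most $\log_2(\mu'/\mu)\le2\Delta/\mu$. The distance never exceeds $\mu+\Delta$, so these events contribute $O(\Delta)$.

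If the hubs and periods agree, then $\|\pi-\pi'\|\le2\Delta/\mu$. Conditioning on (13) at most doubles probabilities, so a given point changes color with probability at most $4\Delta/\mu$. Hence $\sum_i|T_i\triangle T_i'|$ has conditional expectation at most $9\Delta$. A point of $V\cap V'$ that changes label is gained or lost by some $i\ne h$. Summing (11) over these $i$ gives the bound $C\Delta$.

**General index sets.** Hash the indices independently and uniformly into $b$ buckets. Lay out the bucket totals as above, and use the sequential layout within each bucket's region. This adds at most $|\operatorname{supp}x|$ pieces.

Let $\omega_*$ be the largest number of indices from the union of the supports that share a bucket. Given the hash function, (12) and the preceding bound give expected distance at most $C\omega_*\Delta$. Finally, $\omega_*$ is at most one plus the number of colliding pairs, so $\mathbb E\omega_*\le1+\omega^2/b$. □

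### C.2 One round

**Lemma C.2.** *Let $1/\epsilon\ge4$ be an integer, and let $k\ge\epsilon^{-3}$. There is a keyed rule that maps each $x\in\Delta_{n-1}$ to a residual $0\le x^+\le x$ of total mass $\epsilon$ and a layout of $x-x^+$ on $[0,1-\epsilon)$. For fixed $x,x'$ and $\omega=|\operatorname{supp}x\cup\operatorname{supp}x'|$:*

1. *$\|x^+-x'^+\|\le\|x-x'\|$ for every key;*
2. *$\mathbb E|\operatorname{supp}x^+|^2\le6\epsilon\,(|\operatorname{supp}x|+2k)^2$;*
3. *the layout has at most $C(\epsilon^{-48}k+|\operatorname{supp}x|)$ pieces;*
4. *the expected distance between the two layouts is at most $C(1+\omega^2/k^2)\|x-x'\|$.*

*Proof.* Put
$$r=\epsilon^{-3},\qquad B=\lceil k/r\rceil,\qquad u=\frac1{rB},\qquad a=\frac{1-\epsilon}B.$$
Then $k\le1/u\le2k$. Split coordinate $i$ into fragments $f=(i,l)$, $l\ge0$, of sizes $y_f=\min\{u,(x_i-lu)_+\}$. This map is monotone and preserves $\ell^1$ distances. At most $|\operatorname{supp}x|+2k$ fragments are nonzero.

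The key gives every fragment an independent uniform position on the circle $\mathbb R/B\mathbb Z$. Bin $t$ contains the positions in $[t-1,t)$, with $t$ read modulo $B$. Order each bin by position, breaking ties by index, and let $W_t$ be its load. For $t\in\mathbb Z$, define a wall
$$c_t=\min_{0\le\ell<B}\big\{(t-\ell)a+W_{t-\ell+1}+\dots+W_t\big\}.\tag{14}$$
Any $B$ consecutive bins have load above $Ba$, so allowing all $\ell\ge0$ does not change the minimum. Consequently,
$$c_t=\min\{ta,\ c_{t-1}+W_t\},\qquad c_{t-1}\le c_t,\qquad c_{t+B}=c_t+1-\epsilon.$$
For $1\le t\le B$, let $V_t$ be $[c_{t-1},c_t)$ reduced modulo $1-\epsilon$. These regions partition $[0,1-\epsilon)$, and each consists of at most two intervals.

For a fragment $f$ in bin $t$, let $Y_f$ be the load of that bin up to and including $f$. Put
$$y_f^+=\min\{y_f,\ (c_{t-1}+Y_f-ta)_+\}.\tag{15}$$
Summing over the bin gives
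$$\sum_{f\text{ in bin }t}y_f^+=(c_{t-1}+W_t-ta)_+=W_t-|V_t|.\tag{16}$$
Lay out the amounts $y_f-y_f^+$ on $V_t$ by Lemma C.1, with $b=r^2$ and an independent key. Label each fragment by its coordinate, and let $x_i^+$ be the sum of $y_f^+$ over the fragments of $i$.

**Property 1.** Formulas (14)–(16) apply to every $x\ge0$ with $\|x\|\ge1$. They show that $x^+$ is coordinatewise nondecreasing in $x$ and has mass $\|x\|-(1-\epsilon)$. For the coordinatewise maximum $z=x\vee x'$,
$$\|x^+-x'^+\|\le\|z^+-x^+\|+\|z^+-x'^+\|=\|z-x\|+\|z-x'\|=\|x-x'\|.$$

**Property 2.** Since $c_{t-1}\le(t-1)a$, a positive $y_f^+$ requires $Y_f>a$. Condition on a position of $f$ in the first $1-2\epsilon$ of its bin. Then $Y_f-y_f$ has mean at most $(1-2\epsilon)/B$ and variance at most $u/B$. It must exceed its mean by at least $\epsilon/B-u\ge\epsilon/(2B)$. Chebyshev's inequality bounds this probability by $4uB/\epsilon^2=4\epsilon$.

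Thus $\Pr(y_f^+>0)\le6\epsilon$. The number of fragments with positive residual is at most $|\operatorname{supp}x|+2k$ and has mean at most $6\epsilon$ times that bound. This proves the second-moment estimate.

**Property 3.** There are $B\le k$ bins, and $b^8=\epsilon^{-48}$. Sum the piece bound of Lemma C.1 over the bins.

**Property 4.** Let $D_t=\sum_{f\text{ in bin }t}|y_f-y_f'|$. Let $\ell_t$ be the largest $\ell\in\{0,\dots,B-1\}$ such that the $\ell$ bins ending at $t$ have load at most $\ell a$ under $x$ or under $x'$. For both inputs, the minimum in (14) is attained at some $\ell\le\ell_t$. Hence
$$|c_t-c_t'|\le D_{t-\ell_t+1}+\dots+D_t.$$

Within bin $t$, the residuals (15) are nondecreasing in $c_{t-1}$ and in every fragment size. Their sum (16) is $1$-Lipschitz in each of these arguments. Changing one argument at a time shows that the residual vector of the bin changes by at most $D_t+|c_{t-1}-c_{t-1}'|$. The same quantity bounds $|c_t-c_t'|$. The perturbation $\Delta$ passed to Lemma C.1 in bin $t$ is therefore at most
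$$3\big(D_t+|c_{t-1}-c'_{t-1}|\big)\le3\sum_{d=0}^{\ell_{t-1}}D_{t-d}.$$

Let $\omega_t$ count the fragments in bin $t$ that are nonzero under either input, and let $t_f$ be the bin of $f$. Given all positions, the expected distance between the layouts is at most
$$C\sum_f|y_f-y_f'|\sum_{d=0}^{B-1}\Big(1+\frac{\omega_{t_f+d}^2}{r^2}\Big)\mathbf 1\{\ell_{t_f+d-1}\ge d\}.\tag{17}$$

Fix $f$ and condition on its position. Each $\omega_t$ is at most one plus a binomial variable with mean at most $(\omega+4k)/B\le r(4+\omega/k)$. A binomial variable with mean $\lambda$ has $L^4$ norm at most $C(1+\lambda)$. So the $L^2$ norm of $1+\omega_t^2/r^2$ is at most $C(1+\omega^2/k^2)$.

Now take $\ell$ consecutive bins, where $1\le\ell<B$. Their load from fragments other than $f$ is a sum of independent variables in $[0,u]$. Its mean lies between $(1-u)\ell/B$ and $\ell/B$, and so exceeds $\ell a$ by at least $\epsilon\ell/(2B)$. By the lower-tail Chernoff bound, the load is at most $\ell a$ with probability at most
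$$\exp\Big(-\frac{\epsilon^2\ell}{8uB}\Big)=e^{-\ell/(8\epsilon)}\le e^{-\ell/2}.$$
A union bound over $\ell\ge d$ and the two inputs gives $\Pr(\ell_t\ge d)\le6e^{-d/2}$. By Cauchy–Schwarz, the inner sum in (17) has expectation at most $C(1+\omega^2/k^2)$. Summing over $f$ finishes the proof. □

### C.3 Proof of Theorem 5.1

**Parameters.** Put $k_0=n$ and $z_j=sn/k_j$. While $k_j>2^{27}n^{1/16}$, set
$$\epsilon_j=\frac1{\lceil2^8z_j^{1/96}\rceil},\qquad k_{j+1}=8\sqrt{\epsilon_j}\,k_j.$$
Then $z_0=s$ and
$$z_{j+1}\ge2z_j^{1+1/192}.\tag{18}$$
Let $J$ be the first index with $k_J\le2^{27}n^{1/16}$. For $j<J$ we have $z_j\le n^2$, so (18) gives $J\le C\Lambda(n,s)$. Also $\epsilon_j^{-3}\le2^{27}z_j^{1/32}<k_j$, so Lemma C.2 applies with $(\epsilon_j,k_j)$.

**The layout.** Put $x^{(0)}=w$ and $\phi_j=\epsilon_0\cdots\epsilon_{j-1}$, with $\phi_0=1$. In round $j<J$, apply Lemma C.2 to $x^{(j)}$ with an independent key. Scale the layout by $\phi_j$, place it on $[1-\phi_j,1-\phi_{j+1})$, and put $x^{(j+1)}=(x^{(j)})^+/\epsilon_j$.

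Finally, lay out $\phi_Jx^{(J)}$ on $[1-\phi_J,1)$ by Lemma C.1, with an independent key and $b=\max\{2,\lceil k_J^2\rceil\}$. The masses telescope, so every key gives a layout of $w$.

**Supports.** Property 2 and Minkowski's inequality give, by induction,
$$\mathbb E|\operatorname{supp}x^{(j)}|^2\le k_j^2,\tag{19}$$
because $3\sqrt{6\epsilon_j}\,k_j\le k_{j+1}$.

**Pieces.** By Property 3 and (19), round $j$ has expected piece count at most $Cz_j^{1/2}k_j=Csn\,z_j^{-1/2}$. By (18), these terms sum to $O(sn)$. The last step adds at most $Cb^8+n=O(n)$ pieces.

**Stability.** For two inputs $w,w'$, Property 1 gives $\phi_j\|x^{(j)}-x'^{(j)}\|\le\|w-w'\|$ for every key. By (19), the size of the union of the two supports has second moment at most $4k_j^2$. Condition on the earlier keys and apply Property 4. Each round then contributes at most $C\|w-w'\|$ to the expected distance. Lemma C.1 gives the same bound for the last step. The total is at most $C(J+1)\|w-w'\|$. □

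## D CERTIFICATES FOR THE SPARSE REFERENCE

### D.1 Proof of Theorem 5.2

Fix a key. Overlay the $m$ target layouts to obtain $M$ nonempty intervals, on each of which all reference target outputs are constant. Write $z(I)$ for the output tuple on interval $I$. Theorem 5.1 gives $\mathbb E_\kappa M\le Cmsn$.

One audit input can read any partition of $[0,1)$ into at most $n-1$ consecutive nonempty intervals. Split the length of the first interval between labels $1$ and $2$ in proportions $\xi$ and $1-\xi$. Give the other lengths to labels $3,4,\dots$ in order, and give unused labels weight zero.

Divide the $M$ intervals into $A=\lceil M/(n-3)\rceil$ consecutive runs of at most $n-3$ intervals. Then $\mathbb E_\kappa A\le Cms$. A run, together with the nonempty parts of $[0,1)$ on its two sides, is read by one audit input. Thus each interval $I$ has an audit input $w(I)$ and a label set $L(I)$ such that
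$$R^\kappa_{w(I)}\in L(I)\iff U\in I.$$
Within a run, the input is common and the label sets are disjoint.

Query the pool on a seed of an arbitrary $\tau$-accurate sampler $F$. The seed *passes* if, for some $I$, the target outputs equal $z(I)$ and $X_{w(I)}\in L(I)$. Every reference seed passes.

Assign each passing seed to the first such $I$, and let $\nu_I$ be the probability of assignment to $I$. Then $\nu_I\le\Pr_F\{X_{w(I)}\in L(I)\}$, and the nominal probability of this event is $|I|$. Applying the marginal promise once per run gives $\sum_I(\nu_I-|I|)_+\le A\tau$.

Let $\mu$ be the target law of $F$. For each tuple $z$, we have $\mu(z)\ge\sum_{z(I)=z}\nu_I$ and $g(z)=\sum_{z(I)=z}|I|$. Therefore
$$d(F)=1-\sum_z\min\{\mu(z),g(z)\}\le1-\sum_I\min\{\nu_I,|I|\}\le\Pr_F(\text{fail})+A\tau.\tag{20}$$

Use $N=\lceil\rho^{-1}\log(1/\delta)\rceil$ seeds. Report $\min\{1,\rho+A\tau\}$ if all pass, and report $1$ otherwise. By (20), the report can be too small only if $\Pr_F(\text{fail})>\rho$. In that case all seeds pass with probability at most $(1-\rho)^N\le\delta$. □

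### D.2 Proof of Theorem 3.1(a)

Take $m=2$ and $\delta=1/4$. With $\tau=0$, Theorem 5.2 gives $\mathsf S\le A+2$.

Next put $L=4(A+2)$, and apply Theorem 5.2 with accuracy $\rho/2$ and $\tau=\rho/L$. The reference report is at most $\rho$. The number of calls is at most $(A+2)\lceil2\log4/\rho\rceil\le L/\rho$. Hence $\mathsf L\le4(A+2)$.

For $\mathsf T$, we use the identity-testing theorem: $O(\sqrt k/\rho^2)$ independent samples distinguish a known law on $k$ symbols from every law at TV distance above $\rho$, with both errors at most $1/4$ (Valiant & Valiant, 2017). The law $g$ has at most $M$ positive cells. Merging all other cells into one symbol preserves TV distance from $g$. Query only $p$ and $q$, report $\rho$ if the test accepts, and report $1$ otherwise. This gives $\mathsf T\le C(1+\sqrt{M/n})$.

Taking expectations over the key proves the three bounds. Stability follows from Theorem 5.1. □

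### D.3 Proof of Corollary 5.3

Take $s=n$, so that $\Lambda=1$ and $\mathbb E_\kappa M\le Cn^2$. On each seed, locate a candidate interval by an $(n-1)$-ary search. At each step, split the remaining intervals into at most $n-1$ nearly equal consecutive groups. Extend the two outer groups to $0$ and $1$, and read this partition with an audit input. A label of weight zero makes the seed fail.

The search ends at an interval $I$ after at most $\lceil\log M/\log(n-1)\rceil$ calls. Query $p$, $q$ and $w(I)$, and let the seed pass if the two conditions of Section D.1 hold for this $I$. Every reference seed passes. The bound $\nu_I\le\Pr_F\{X_{w(I)}\in L(I)\}$ still holds, so (20) and the reporting rule apply with $\tau=0$.

By Jensen's inequality, the call cap per seed has expectation at most $4+\log(Cn^2)/\log(n-1)=O(1)$ over the key. □
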